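# THE COST OF LEARNING UNDER A BUDGET IN TIERED PROCUREMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform awards one contract per round to providers with several service tiers, pays at most a budget, and learns the tiers' qualities. Costs are private, are redrawn every round, and have bounded densities. The known regret against the budget-clipped VCG menu is $\tilde O(\sqrt T)$ when qualities are probed and $\tilde O(T^{2/3})$ when they are seen only on awarded contracts. Neither rate has a lower bound. We determine how far they can be improved by mechanisms that are truthful, individually rational and budget-feasible in each round, for every realization of their randomness.

First, with probes, if truthful reporting must be optimal across rounds for every sequence of costs, the minimax regret is $\Theta(\sqrt T)$. Two providers, two tiers and independent costs force this rate, whereas a slack budget allows $O(\log^2T)$. Second, suppose truthfulness across rounds is required only for a provider whose cost never changes, which is what the known theorem asserts. Among mechanisms that with probability $1-1/T$ never buy at a loss, the minimax regret is then $\Theta(\log^2T)$ for independent costs and $\tilde\Theta(T^{1/4})$ for correlated costs with bounded conditional densities. Third, from awarded contracts, $T^{2/3}$ is necessary for explore-then-commit mechanisms that do not learn from reports. One that does attains $O(\sqrt{T\log T})$ under the weaker incentive requirement, if costs are independent and every tier is affordable with probability bounded below.

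## 1 INTRODUCTION

A platform that buys a service in tiers must estimate what each tier is worth before it can price it. *The Price of a Budget in Tiered Procurement* (Anonymous, 2027; henceforth PB) does this by running a budget-clipped VCG menu on lower confidence bounds. For independent costs with bounded densities, PB proves regret $O(\sqrt{T\log T})$ against the same menu on the true qualities. It proves $\tilde O(T^{2/3})$ when observations come only from awarded contracts, and asks whether that rate is necessary.

Both rates look too slow. In an ordinary auction, an error $\eta$ in the qualities changes the outcome with probability $O(\eta)$, and each change costs $O(\eta)$. The loss is quadratic, and the regret is polylogarithmic.

A budget breaks this argument. Suppose the platform favors provider 1 by $\eta$ in the contest for the cheap tier. Provider 1's price for that tier rises, while its price for the top tier is stuck at the budget. A sliver of its low-cost types therefore leaves the top tier, each at a constant loss of welfare. A sliver of provider 2's types moves the other way. Which effect is larger depends on both cost distributions, and the platform can learn these only from reports. The optimal rate therefore depends on what the platform may do with past reports (Table 1).

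**Table 1:** Minimax regret with probes, among mechanisms that with probability $1-1/T$ never buy at a loss. Upper bounds hold for any fixed numbers of providers and tiers. Lower bounds use two of each.

| truthful across rounds for | independent costs | correlated costs |
|---|---|---|
| every cost sequence | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ |
| constant cost sequences only | $\Theta(\log^2T)$ | $\Omega(T^{1/4})$ and $O(T^{1/4}\log^{3/4}T)$ |

**Contributions.** In the model of Section 3:

**Truthfulness across rounds costs $\sqrt T$, because of the budget.** Every mechanism that is truthful for all cost sequences has worst-case regret $\Omega(\sqrt T)$, and a variant of PB's menu attains $O(\sqrt T)$ (Theorem 1). One provider, one tier, a slack budget or a known cost distribution each allows $O(\log^2T)$ (Proposition 1).

**The incentive guarantees PB states permit $\log^2T$.** Tuning the menu on past reports gives this rate for independent costs, and it is optimal for mechanisms that avoid losses (Theorem 2). With correlated costs the optimal exponent is $1/4$ (Theorem 3).

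**Whether $T^{2/3}$ is necessary depends on the use of reports.** It is necessary for the kind of explore-then-commit mechanism PB uses, but PB's stated incentive guarantees do not force it. Truthfulness for all cost sequences forces linear regret from awarded contracts (Theorem 4).

The lower bounds are minimax statements, and the hard densities in Theorems 1, 3 and 4(a) vary with $T$. They concern exact truthfulness for each realization of the randomness. The upper bounds are statistical: the tuned menu searches $(T+1)^{nm}$ candidates.

## 2 RELATED WORK

**Budget-feasible procurement.** Budgets on payments go back to Singer (2010). Later work treats several units (Chan & Chen, 2014), vector costs (Neogi et al., 2025) and net welfare (Eden et al., 2026), all with known values. Immorlica et al. (2024) write an ex-post budget as an integral constraint on the allocation and derive its shadow cost. Lemma 2 specializes that idea, in the style of Myerson's (1981) virtual values. The model, the benchmark, the clipped menu and the running-maximum bound are PB's.

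**Truthful learning.** Babaioff et al. (2009) and Devanur & Kakade (2009) prove $T^{2/3}$ lower bounds for deterministic truthful bandit auctions. Chen et al. (2026) prove a regret–incentive tradeoff of the same order for procurement with frozen payments. These bounds use bandit feedback and fixed types. Ours use redrawn costs with bounded densities, and Theorem 1 holds even if all observations are free. Rontogiannis et al. (2026) learn provider qualities under robust and approximate equilibrium notions. For revenue, the danger of pricing a bidder from its own history is well known (Amin et al., 2013; Kanoria & Nazerzadeh, 2021). Here it obstructs welfare.

**Fast rates and product distributions.** Quadratic loss under a margin condition is due to Audibert & Tsybakov (2007). Optimizing over the product of empirical marginals is an established way to exploit independence (Guo et al., 2021; Lin, 2022; Babaioff et al., 2024). Our analysis of it uses the projection idea of Hoeffding (1948). The new ingredient is geometric: every unknown boundary across which welfare jumps involves the costs of two providers.

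## 3 PRELIMINARIES

**One round.** There are $n$ providers with $m$ tiers each. Contract $(i,t)$ has quality $q_{i,t}\in[0,Q]$ and costs provider $i$ the amount $\lambda_{i,t}\theta_i$. The multipliers $0<\lambda_{i,1}<\dots<\lambda_{i,m}$ are public and $\theta_i\ge0$ is private. The contract's welfare is $w^q_{i,t}=q_{i,t}-\lambda_{i,t}\theta_i$, and it is *affordable* if its cost is at most the budget $B$. Awarding nothing has welfare 0.

A *rule* is a deterministic map from reports to at most one contract and a payment to its provider. We require it to be dominant-strategy truthful and individually rational, and to pay at most $B$.

We use the following characterization (Myerson, 1981; Archer & Tardos, 2001). With the other reports fixed, the multiplier $x(\theta_i)$ awarded to $i$ is non-increasing, where $x=0$ means not selected. The provider's utility is $\int_{\theta_i}^\infty x$. Thus $i$ is selected below a *threshold* and not above it, and the threshold is where its utility reaches 0. At $\theta_i=0$ utility equals payment, so
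$$\int_0^\infty x(s)\,ds\le B.\tag{1}$$

**Benchmark.** Let $W_{-i}$ be the largest welfare of an affordable contract of another provider, or 0 if that is larger. PB's rule BC-VCG$(q)$ offers $i$ the prices $\min\{q_{i,t}-W_{-i},B\}$. Each provider picks a utility-maximizing tier, with ties broken toward larger welfare. The lowest-index provider whose utility is non-negative is selected.

**Learning.** An *environment* $(q,F)$ is unknown to the platform, and profiles $\theta^1,\dots,\theta^T$ are i.i.d. from $F$. Costs are *independent* if $F$ is a product of densities at most $\bar f$. The larger *correlated* class asks only that each $\theta_i$ have conditional density at most $\bar f$ given $\theta_{-i}$.

Each pair $(i,t)$ has an independent stream of Bernoulli$(q_{i,t}/Q)$ observations. The streams and the platform's coins form the *seed*. A *mechanism* measurably chooses the rule of round $\tau$ from its coins, the past reports, and the first $\tau$ entries of every stream. Our upper bounds with probes read only one entry per round, in round-robin order, as in PB.

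*Regret* is the expected total welfare of BC-VCG$(q)$ minus that of the mechanism, under truthful reports. Constants in $O(\cdot)$ depend only on the *public data* $(n,m,\lambda,B,Q,\bar f)$. Logarithms are natural.

**Definition 1.** A mechanism is *horizon-truthful* if truthful reporting maximizes each provider's total utility for every seed, every sequence of the others' reports and every sequence of its own costs. It is *fixed-type truthful* if this holds for constant cost sequences. It is *certified* if, in every environment, with probability at least $1-1/T$ it awards no contract of negative welfare.

Theorem 5 of PB states that its mechanism LCB-BC-VCG is fixed-type truthful and certified. That mechanism ignores past reports, so it is in fact horizon-truthful.

**The hard data.** We write $I_0$ for the public data $n=m=2$, $\lambda_i=(1,2)$, $B=1$, $Q=6$, $\bar f=2$.

## 4 THE SHAPE OF TRUTHFUL LEARNING

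The lower bounds rest on two facts. The first restricts what a mechanism can remember.

**Lemma 1 (no memory of own reports).** *Fix a horizon-truthful mechanism, a seed, and the reports of all providers other than $i$. The threshold of $i$ in round $\tau$ does not depend on $i$'s earlier reports.*

The second prices the budget. On $I_0$, give provider $i$ the qualities $(3+\Delta_i,\,4)$, with $\Delta_1=\Delta\in[0,\frac18]$ and $\Delta_2=0$. Put $L=[0,\frac12]$ and $H=(\frac12,1]$. Let $\theta^{(i)}$ be $\theta$ with $\theta_i$ replaced by $1-\theta_i$. For a density $f$ on $[0,1]^2$ define
$$\psi_i(\theta)=\begin{cases}(4-2\theta_i)\,f(\theta)&\theta_i\in L,\\ (3+\Delta_i-\theta_i)\,f(\theta)-(\theta_i-\Delta_i)\,f(\theta^{(i)})&\theta_i\in H.\end{cases}$$
The subtracted term is the cost of the budget: serving the high type $\theta_i$ takes the top tier away from the mirror type $1-\theta_i$.

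A function $b:[0,1]\to[0,1]$ *separates* a rule if, almost everywhere on $[0,1]^2$, provider 1 is selected only when $\theta_1\le b(\theta_2)$ and provider 2 only when $\theta_1\ge b(\theta_2)$. Provider 1's threshold always separates the rule. Let
$$\Psi(b)=\iint_{\theta_1<b(\theta_2)}\psi_1+\iint_{\theta_1>b(\theta_2)}\psi_2 .$$

**Lemma 2 (virtual welfare under a budget).** *Suppose $f(\theta^{(i)})\le2f(\theta)$ whenever $\theta_i\in H$. A rule separated by $b$ has expected welfare at most $\Psi(b)$. BC-VCG has expected welfare exactly $\Psi(b^\Delta)$, where $b^\Delta(\theta_2)$ equals $\theta_2$ on $L$ and $\min\{\theta_2+\Delta,1\}$ on $H$.*

## 5 THE PRICE OF TRUTHFULNESS ACROSS ROUNDS

Our mechanisms separate the estimate that caps prices from the estimate that ranks contracts.

**Definition 2 (capped menu).** Take a cap matrix $z\in[0,Q]^{n\times m}$ and a score matrix $v\ge z$. Let $V_{-i}$ be the largest reported $w^v$ of an affordable contract of another provider, or $-\infty$ if there is none. The rule $M_{z,v}$ offers the prices
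$$p_{i,t}=\min\{v_{i,t}-V_{-i},\ z_{i,t},\ B\}.$$
Tiers and providers are selected as in BC-VCG, with ties between tiers broken toward larger $w^v$.

We have $M_{z,z}=$ BC-VCG$(z)$. If $z\le q$, then $M_{z,v}$ never buys at a loss, whatever $v$ is. With probes, $z$ will be PB's lower confidence bound.

**Theorem 1 (horizon-truthful mechanisms).** (a) *On $I_0$, for $T\ge64$, every horizon-truthful mechanism has regret at least $\sqrt T/500$ in some environment with independent costs.* (b) *For all public data, running $M_{z,\hat q}$ on the empirical qualities $\hat q$ is horizon-truthful and certified, and has regret $O(\sqrt T)$ even with correlated costs.*

*Proof sketch; Appendix A.* By Lemma 1, each provider's threshold can depend only on its rival's history. The two thresholds must be compatible for all pairs of histories, so one function $b$, determined by the seed alone, separates the rule. We let both densities oscillate at scale $h\approx T^{-1/2}$ with a common hidden phase. Through the mirror term of $\psi_1$, the oscillations make welfare vary by $\Theta(h)$ when $b$ moves by $h$. The probes cannot distinguish $\Delta=0$ from $\Delta=h$, and no $b$ is good for both. □

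**Proposition 1 (each ingredient is needed).** *If $n=1$, $m=1$ or $B\ge Q$, then LCB-BC-VCG has regret $O(\log^2T)$. For all public data, if $F$ is known, some horizon-truthful certified mechanism has regret $O(\log^2T)$. Both statements allow correlated costs.*

## 6 LEARNING FROM REPORTS: WHAT INDEPENDENCE BUYS

Given $z$ and a confidence width $\eta$, the *tuned menu* runs $M_{z,\hat v}$, where $\hat v$ maximizes the estimated mean of $w^z(M_{z,v})$ over the grid
$$\mathcal V=\{z+\eta a/T:\ a\in\{0,\dots,T\}^{n\times m}\}.$$
Here $w^z(M)$ is the welfare of $M$'s outcome evaluated at qualities $z$. For independent costs, the mean is taken under the product of the empirical marginals of past reports. For correlated costs, it is taken under their joint empirical distribution.

One more clause gives fixed-type truthfulness. Call a provider *steady* if its past reports are all equal. Whenever some provider is steady, the lowest-index one is offered the prices $\min\{z_{i,t},B\}$, and nobody else gets an offer. Otherwise the tuned menu runs. We call this mechanism TUNED.

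The clause is a device. It shows that a fixed-type guarantee constrains almost nothing when regret is measured on redrawn costs. It gives no protection against a patient provider whose costs vary, and by Theorem 1 the rates below are incompatible with exact protection of that kind.

**Theorem 2 (independent costs).** (a) *For all public data, TUNED is fixed-type truthful and certified, and has regret $O(\log^2T)$.* (b) *On $I_0$, every certified mechanism has regret at least $(\frac1{20}-o(1))\log^2T$ in some environment with independent costs, even if it knows $F$.*

**Theorem 3 (correlated costs).** (a) *For all public data, TUNED is fixed-type truthful and certified, and has regret $O(T^{1/4}\log^{3/4}T)$.* (b) *On $I_0$, for $T\ge64$, every mechanism has regret at least $T^{1/4}/600$ in some environment with correlated costs.*

*Proof sketch; Appendix A.* Two candidates differ in welfare by more than $O(\eta)$ only on thin slabs, each involving two providers. With $N$ profiles, the joint empirical distribution estimates this difference to about $\sqrt{\eta/N}$. The product distribution achieves about $\eta/\sqrt N$, because averaging over either provider already makes a slab negligible. At $\eta\approx N^{-1/2}$ these errors are $N^{-3/4}$ and $N^{-1}$. For Theorem 3(b) we hide a faint perturbation inside one slab. For Theorem 2(b), certification forces the price in round $\tau$ to stay about $\sqrt{\log T/\tau}$ below the quality. □

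## 7 LEARNING FROM AWARDED CONTRACTS

Now an entry of a stream is revealed only when its contract is awarded. As in PB, every contract is affordable with probability at least a known $\pi>0$, on which constants may depend.

An *explore-then-commit* mechanism fixes a length $E$ in advance. In each of the first $E$ rounds it offers one contract at price $B$, chosen from its coins and its *record* of acceptances and observations. It is *report-blind* if every later rule is chosen from the coins and that exploration record alone. PB's mechanism ETC-LCB is report-blind.

**Theorem 4 (awarded contracts).** *With independent costs:*

(a) *On $I_0$ with $\pi=\frac12$, every report-blind explore-then-commit mechanism has worst-case regret $\Omega(T^{2/3})$.*

(b) *For all public data, a fixed-type truthful explore-then-commit mechanism has regret $O(\sqrt{T\log T})$.*

(c) *With one provider, one tier and $\lambda=B=Q=\bar f=\pi=1$, every horizon-truthful mechanism has worst-case regret at least $T/8$.*

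Parts (a) and (b) answer PB's question for its class of mechanisms and for its stated incentive guarantees, respectively. PB also observes that ETC-LCB can be manipulated when costs are redrawn. Part (c) shows that no mechanism with sublinear worst-case regret avoids this.

## 8 CONCLUSION

Under a binding budget, the boundary between two competing providers affects welfare to first order, and placing it well requires their cost distributions. With probes, a platform that learns these from reports reaches regret $\log^2T$ for independent costs and about $T^{1/4}$ for correlated ones. A platform that is exactly truthful for every cost sequence cannot use that information, and its optimal rate is $\sqrt T$. We leave open the rates for smooth densities and for approximate or in-expectation truthfulness, and the optimal fixed-type rate from awarded contracts.

## A PROOFS

### A.1 LEMMA 1

Fix rounds $\tau_0<\tau$, and fix $i$'s costs in all rounds other than $\tau_0$. Let the costs after round $\tau$ exceed $B/\lambda_{i,1}$, so that those rounds give utility 0. Suppose $i$ reports $r$ in round $\tau_0$ and reports truthfully otherwise. Write $x(r)$ and $p(r)$ for its multiplier and payment in round $\tau_0$, and $U_\tau(r)$ for its total utility in rounds $\tau_0+1,\dots,\tau$.

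Horizon truthfulness at cost $\theta$, and truthfulness of the round's rule at cost $r$, give
$$p(\theta)-\theta x(\theta)+U_\tau(\theta)\ge p(r)-\theta x(r)+U_\tau(r),\qquad p(r)-rx(r)\ge p(\theta)-rx(\theta).$$
Adding these, and then exchanging $r$ and $\theta$, yields
$$|U_\tau(r)-U_\tau(\theta)|\le|r-\theta|\,|x(r)-x(\theta)|.$$
Since $x$ is monotone and bounded, summing over finer and finer partitions shows that $U_\tau$ is constant.

The same holds for $U_{\tau-1}$, with $U_{\tau_0}=0$. So the utility in round $\tau$, at any cost, is independent of the report in round $\tau_0$. This holds for each $\tau_0<\tau$, and the utility function determines the threshold. □

### A.2 LEMMA 2

Fix the other provider's cost, and write $f(s)$ for the density along the line $\theta_i=s$. Provider $i$ receives tier 2 below some $a$, and tier 1 between $a$ and its threshold $b_i$. By (1), $a+b_i\le1$, so $a\le\min\{b_i,1-b_i\}$. The welfare from $i$ on this line is
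$$\int_0^{b_i}(3+\Delta_i-s)f(s)\,ds+\int_0^a(1-\Delta_i-s)f(s)\,ds.$$
The second integrand is non-negative on $L$, so the expression is largest at $a=\min\{b_i,1-b_i\}$. There it equals $\int_0^{b_i}\psi_i$. This is immediate if $b_i\le\frac12$. If $b_i>\frac12$, write $\int_0^{1-b_i}=\int_0^{1/2}-\int_{1-b_i}^{1/2}$ and substitute $s\mapsto1-s$ in the last integral.

Hence the expected welfare is at most $\sum_i\iint_{i\text{ selected}}\psi_i$. The hypothesis on $f$ gives $\psi_i\ge0$, so this is at most $\Psi(b)$.

Under BC-VCG, with $j$ the other provider, there are two cases.

- If $\theta_j\in L$, then $W_{-i}=4-2\theta_j$ and the prices are $(2\theta_j-1+\Delta_i,\ 2\theta_j)$. So $a=b_i=\theta_j$.
- If $\theta_j\in H$, then $W_{-i}=3+\Delta_j-\theta_j$ and the prices are $(p,1)$, with $p=\min\{\theta_j+\Delta_i-\Delta_j,1\}$. So $b_i=\max\{p,\frac12\}$ and $a=1-b_i$.

In both cases $a=\min\{b_i,1-b_i\}$. Provider 1's threshold is $b^\Delta$, and provider 2 is selected almost everywhere above it. This gives equality. □

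### A.3 THE HARD DENSITIES

Let $h=1/(8k)$ for an integer $k\ge1$, let $0<\varepsilon\le\frac18$, and let $H'=(\frac12,\frac34]$. Put
$$\gamma(y)=\varepsilon\sin(\pi y/h)\,\mathbf 1_J(y),\qquad J=\mathbb R\ \text{ or }\ J=[0,2h].$$
(Inside trigonometric formulas and the constants they produce, $\pi$ is the usual number.) Hypothesis $\sigma\in\{0,1\}$ has $\Delta=\sigma h$ and the density
$$f^\sigma(1-\theta_1,\theta_2)=1+(-1)^\sigma\gamma(\theta_1-\theta_2)\qquad(\theta_1\in H,\ \theta_2\in H'),$$
with $f^\sigma=1$ elsewhere on $[0,1]^2$. For each $\theta_2$ the perturbation covers whole periods, so $f^\sigma$ is a density, with values in $[\frac78,\frac98]$. Let $D_\sigma(b)=\Psi(b^\Delta)-\Psi(b)$ under hypothesis $\sigma$.

**Lemma 3.** *For every measurable $b$, we have $D_0(b),D_1(b)\ge0$ and $D_0(b)+D_1(b)\ge\varepsilon h/11$.*

*Proof.* We have $D_\sigma(b)=\int_0^1\int_{b(\theta_2)}^{b^\Delta(\theta_2)}K\,d\theta_1\,d\theta_2$, where $K=\psi_1-\psi_2$. Put $\zeta=\theta_1-\theta_2-\Delta$ and $g=f^\sigma(1-\theta_1,\theta_2)-1$. Substitution gives
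$$K=\begin{cases}2(\theta_2-\theta_1)&\text{on }L\times L,\\ 2(\Delta+\theta_2-\theta_1)-1<0&\text{on }H\times L,\\ (1-2\theta_1+\theta_2)f^\sigma(\theta)+\theta_2>0&\text{on }L\times H,\\ -2\zeta-(\theta_2+\zeta)g&\text{on }H\times H.\end{cases}$$
If $\theta_2\notin H'$, then $K\ge0$ below $b^\Delta(\theta_2)$ and $K\le0$ above it. Such a line contributes a non-negative amount.

Let $\theta_2\in H'$. Since $K>0$ on $L\times H$, raising $b(\theta_2)$ to $\frac12$ only lowers both contributions. So assume $b(\theta_2)\ge\frac12$ and put $y=b(\theta_2)-\theta_2$. The line contributes
$$\int_0^{y-\Delta}\big[(2+g)\zeta+\theta_2g\big]\,d\zeta\ \ge\ \theta_2\int_0^{y-\Delta}g\,d\zeta .$$
With $\Gamma(y)=\int_0^y\gamma$, the right side is $\theta_2\Gamma(y)$ for $\sigma=0$ and $\theta_2(\Gamma(h)-\Gamma(y))$ for $\sigma=1$. For either choice of $J$,
$$0\le\Gamma(y)\le\Gamma(h)=2\varepsilon h/\pi.$$
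Both contributions are therefore non-negative. Their sum integrates over $H'$ to at least $\frac5{32}\cdot\frac{2\varepsilon h}{\pi}\ge\frac{\varepsilon h}{11}$. □

We combine this with Le Cam's two-point method (Tsybakov, 2009). Suppose $b$ is computed from data with law $P_\sigma$, and $\mathrm{KL}(P_1\|P_0)\le\chi$. Integrating against $\min\{P_0,P_1\}$ and applying Pinsker's inequality gives
$$\tfrac12\big(\mathbb E_0D_0(b)+\mathbb E_1D_1(b)\big)\ge\frac{\varepsilon h}{22}\Big(1-\sqrt{\chi/2}\Big).\tag{2}$$
We also use $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(a'))\le(a-a')^2/(a'(1-a'))$. Only the stream of pair $(1,1)$ depends on $\sigma$, and each of its entries contributes at most $h^2/9$.

### A.4 THE LOWER BOUNDS WITH PROBES

**Theorem 1(a).** Take $k=\lceil\sqrt T/8\rceil$, so that $\frac1{2\sqrt T}\le h\le\frac1{\sqrt T}$. For $\sigma\in\{0,1\}$ and $\phi\in\{0,\frac\pi2,\pi,\frac{3\pi}2\}$, let $\Delta=\sigma h$ and give the providers independent costs with densities
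$$f_1(1-s)=1+\tfrac{(-1)^\sigma}2\sin(\pi s/h+\phi)\quad(s\in H),\qquad f_2(s)=1+\tfrac12\cos(\pi s/h+\phi)\quad(s\in H').$$
Both equal 1 elsewhere on $[0,1]$. Each perturbation covers whole periods, and $f_1f_2$ satisfies the hypothesis of Lemma 2. The average of $\sin(A+\phi)\cos(A'+\phi)$ over $\phi$ is $\frac12\sin(A-A')$. Hence the average of $f_1f_2$ over $\phi$ is $f^\sigma$, with $\varepsilon=\frac18$ and $J=\mathbb R$.

Fix a round $\tau$ and a seed. By Lemma 1, the thresholds have the form $b_1(\theta_2;\mathbf r_2)$ and $b_2(\theta_1;\mathbf r_1)$, where $\mathbf r_i\in[0,1]^{\tau-1}$ lists provider $i$'s past reports. Define
$$b(\theta_2)=\operatorname*{ess\,sup}_{\mathbf r_2}\,b_1(\theta_2;\mathbf r_2),$$
with respect to Lebesgue measure. This is measurable, being a limit of $L^p$ norms, and it depends only on the seed.

We claim that $b$ separates the rule for almost every history. By Fubini's theorem, $b_1\le b$ almost everywhere, which is the condition on provider 1. Now suppose $\theta_1<b(\theta_2)$. Some $\mathbf r_2$ has $\theta_1<b_1(\theta_2;\mathbf r_2)$. After the history $(\mathbf r_1,\mathbf r_2)$ provider 1 is selected, whatever $\mathbf r_1$ is. Hence $\theta_2\ge b_2(\theta_1;\mathbf r_1)$ for every $\mathbf r_1$. After any history, then, provider 2 is selected below $b$ only on the null set where equality holds. This proves the claim.

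Histories have densities, so by Lemma 2 the regret of the round is at least $\mathbb E[\Psi(b^\Delta)-\Psi(b)]$. The law of the seed does not depend on $\phi$, and $\Psi$ is linear in the density. Averaging over $\phi$ therefore turns this bound into $\mathbb E_\sigma D_\sigma(b)$.

The two laws of the seed have divergence at most $Th^2/9\le\frac19$. By (2), the regret averaged over the eight environments is at least $3h/704$ per round. The total is at least $3\sqrt T/1408\ge\sqrt T/500$. □

**Theorem 3(b).** Keep $h$, and use the densities $f^\sigma$ themselves with $J=[0,2h]$ and $\varepsilon=T^{-1/4}/8$. Their conditional densities are at most $9/7$. In each round let $b$ be provider 1's threshold, a function of the seed and the past profiles. By Lemma 2, the regret of the round is at least $\mathbb E_\sigma D_\sigma(b)$.

The two densities differ on a set of area $h/2$. One profile therefore contributes divergence at most
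$$\iint\frac{(f^1-f^0)^2}{f^0}\le(2\varepsilon)^2\cdot\frac87\cdot\frac h2\le3\varepsilon^2h.$$
So $\chi\le\frac19+\frac3{64}$, and (2) gives at least $\varepsilon h/33$ per round. The total is at least $T^{1/4}/528$. □

**Theorem 2(b).** Let $\theta_1$ be uniform on $[\frac12,1]$ and $\theta_2$ uniform on $[2,3]$. Almost surely only contract $(1,1)$ is affordable. Give it quality $q\in[\frac12,1]$, and give the other contracts quality 0. Let $p_\tau$ be provider 1's threshold in round $\tau$, clipped to $[\frac12,1]$. It is independent of $\theta_1^\tau$, and the regret of the round is $\mathbb E(p_\tau-q)^2$.

Let $T\ge1100$ and $7\log T\le\tau\le T$, and put $\xi=\sqrt{\log T/(10\tau)}<\frac18$. Let $P$ and $P'$ be the laws of the data determining $p_\tau$ when $q=\frac34$ and $q=\frac34-2\xi$, respectively. Let $A=\{p_\tau>\frac34-\xi\}$.

Under $P'$, given $A$, the round buys at a loss with probability at least $2\xi$. Certification gives $P'(A)\le1/(2\xi T)\le T^{-1/2}$. On the other hand,
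$$P(A)\log\frac1{P'(A)}-\log2\le\mathrm{KL}(P\|P')\le\tau\,\frac{(\xi/3)^2}{\frac1{12}\cdot\frac{11}{12}}\le0.15\log T .$$
If $P(A)\ge\frac12$, this forces $\log T\le10\log2$, which is false. So at $q=\frac34$ the round has regret at least $\xi^2/2=\log T/(20\tau)$. Summing over $\tau$ finishes the proof. □

### A.5 CAPPED MENUS

First, $M_{z,v}$ is a rule. No provider's menu depends on its own report, and every price is at most $B$. A provider $i$ with positive utility has an affordable contract with $w^v>V_{-i}$. Every rival then has negative utility on every tier, so $i$ is selected. Truthful reporting thus gives each provider the best option on its menu, including the option to decline.

Any awarded contract has cost at most $z_{i,t}$, so $w^z(M_{z,v})\in[0,Q]$. Write $W(M)$ for the expected welfare at the true qualities.

A *slab* is a set on which an affine function of $\theta$ has absolute value $O(\eta)$. Every nonzero coefficient below is, up to sign, a multiplier or a difference of two multipliers of one provider. With the other coordinates fixed, a slab therefore confines any coordinate it involves to an interval of length $O(\eta)$. In particular it has probability $O(\eta)$, even for correlated costs.

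**Lemma 4 (jumps involve two providers).** *Fix $z$, a matrix $y$, and $\eta\ge0$. There is a union $\mathcal S$ of $O(1)$ slabs, each involving two coordinates, with the following property. Let $v,v'\ge z$ be entrywise within $\eta$ of $y$, and let $\theta\notin\mathcal S$. Then $M_{z,v}$ and $M_{z,v'}$ either agree, or award the same provider two tiers whose values of $w^y$ differ by at most $2\eta$. In particular, they disagree with probability $O(\eta)$.*

*Proof.* The utility of tier $t$ to provider $i$ is $\min\{A_{i,t}(v),C_{i,t}\}$, where
$$A_{i,t}(v)=w^v_{i,t}-V_{-i}(v),\qquad C_{i,t}=\min\{z_{i,t},B\}-\lambda_{i,t}\theta_i .$$
Let $\mathcal S$ be the union, over $i\ne j$, $t\ne t'$ and $s$, of the slabs
$$|w^y_{i,t}-w^y_{j,s}|\le2\eta\qquad\text{and}\qquad|w^y_{i,t}-w^y_{j,s}-C_{i,t'}|\le2\eta .$$
(The first family is included for every $t$, also when $m=1$.) Each slab involves both $\theta_i$ and $\theta_j$, since $\lambda_{i,t}\ne\lambda_{i,t'}$.

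If $i$ has no affordable rival, then $A_{i,t}=+\infty$ for every score matrix. Otherwise $A_{i,t}(v)$ and $A_{i,t}(v')$ are within $2\eta$ of $w^y_{i,t}-w^y_{j,s}$, where $(j,s)$ is the best affordable rival contract under $y$. So, off $\mathcal S$, the signs of $A_{i,t}$ and of $A_{i,t}-C_{i,t'}$ for $t'\ne t$ are the same under $v$ and $v'$. The same providers then have non-negative utility, and the same provider $i$ is selected, if any.

Drop the index $i$. Suppose $v$ selects tier $t$ and $v'$ selects tier $t'$, with $w^y_t>w^y_{t'}+2\eta$. The opposite inequality is symmetric. Then $w^{v'}_t>w^{v'}_{t'}$, so the tie rule implies
$$\min\{A_{t'}(v'),C_{t'}\}>\min\{A_t(v'),C_t\}.$$
As $A_t(v')\ge A_{t'}(v')$, the right side must equal $C_t$. Hence $C_{t'}>C_t$ and $A_{t'}(v')>C_t$. The latter sign is the same under $v$. So tier $t'$ is strictly better than $t$ under $v$ as well, a contradiction.

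Finally, each set $|w^y_{i,t}-w^y_{i,t'}|\le2\eta$ is itself a slab, which gives the probability bound. □

**Lemma 5 (capping has quadratic cost).** *If $z\le q\le z+\eta$, then $W(M_{z,q})\ge W(\text{BC-VCG}(q))-O(\eta^2)$.*

*Proof.* If $p$ denotes the BC-VCG prices, then $M_{z,q}$ has prices $p'=\min\{p,z\}$, and $0\le p-p'\le\eta$. The outcomes differ only if two options of some provider $i$, counting the option to decline, have utilities within $\eta$ under $p$. Conditioning on $\theta_{-i}$ shows that this has probability $O(\eta)$. Exact ties have probability 0.

If BC-VCG awards nothing, neither does $M_{z,q}$. Suppose it awards $(i,t)$. The rivals have negative utility under both menus. If $p'_{i,t}=p_{i,t}$, the outcome is unchanged. Otherwise $p'_{i,t}=z_{i,t}$. The option $i$ then chooses has welfare at least its utility, which is at least $z_{i,t}-\lambda_{i,t}\theta_i\ge w^q_{i,t}-\eta$. So each disagreement costs at most $\eta$. □

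**Lemma 6 (tuning).** *Let $z\le q\le z+\eta$ with $\eta\le Q$. Tune on $N\le T$ profiles drawn independently of $z$, and put $\kappa=\sqrt{\log T/N}$. The expected regret on a fresh profile is $O(\eta^2+\kappa^2+1/T)$ for independent costs. For correlated costs there is an additional term $O(\kappa\sqrt\eta)$.*

*Proof.* Choose $v^\star\in\mathcal V$ within $Q/T$ of $q$. By Lemma 4 with center $q$ and radius $Q/T$, and by Lemma 5, the rule $M_{z,v^\star}$ has regret $O(\eta^2+1/T)$.

Put $g_v=w^z(M_{z,v^\star})-w^z(M_{z,v})$. Lemma 4 with center $z$ gives
$$|g_v|\le2\eta+Q\,\mathbf 1_{\mathcal S}\qquad(v\in\mathcal V).\tag{3}$$
Evaluating this difference at $q$ instead of $z$ changes it by at most $\eta$, and only when the outcomes disagree. Hence
$$W(M_{z,v^\star})-W(M_{z,v})\le\mathbb E g_v+O(\eta^2).\tag{4}$$
Let $\hat{\mathbb E}$ be the estimated mean. Since $\hat{\mathbb E}g_{\hat v}\le0$, it suffices to bound $\max_v(\mathbb E-\hat{\mathbb E})g_v$ with probability $1-O(1/T)$. Note that $\log|\mathcal V|=O(\log T)$.

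*Correlated costs.* By (3), $\mathbb Eg_v^2=O(\eta)$. Bernstein's inequality and a union bound give $O(\kappa\sqrt\eta+\kappa^2)$.

*Independent costs.* Let $\hat F_j$ be the empirical marginals. Let $g_{v,i}(\theta_i)$ be the integral of $g_v$ against $\hat F_j$ for $j<i$ and against $F_j$ for $j>i$. Telescoping gives
$$(\mathbb E-\hat{\mathbb E})g_v=\sum_i\int g_{v,i}\,d(F_i-\hat F_i).$$
The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $\Pr[\sup|\hat F_j-F_j|>\kappa]\le2e^{-2N\kappa^2}=2/T^2$.

Condition on samples of the providers $j<i$ for which these deviations are at most $\kappa$. Each slab of $\mathcal S$ involves a coordinate other than $i$. For every fixed $\theta_i$, its mass under the other marginals is therefore $O(\eta+\kappa)$. By (3), $\sup|g_{v,i}|=O(\eta+\kappa)$.

Provider $i$'s samples are independent of this conditioning. Hoeffding's inequality and a union bound over $\mathcal V$ bound the $i$-th term by $O((\eta+\kappa)\kappa)=O(\eta^2+\kappa^2)$, with probability $1-O(1/T)$. □

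### A.6 THE UPPER BOUNDS WITH PROBES

Let $\ell=\log(2nmT^2)$. After $N_{i,t}$ probes of a pair, let $\hat q_{i,t}$ be $Q$ times their mean, and set
$$z_{i,t}=\Big(\hat q_{i,t}-Q\sqrt{\ell/(2N_{i,t})}\Big)^+.$$
Unprobed pairs have $z=\hat q=0$. Put $\eta_\tau=\min\{Q,\,2Q\sqrt{nm\ell/\tau}\}$. For $\tau\ge nm$, round-robin probing gives $N_{i,t}\ge\tau/(2nm)$.

By Hoeffding's inequality, with probability at least $1-1/T$ we have $z^\tau\le q\le z^\tau+\eta_\tau$ in all rounds. On this event no price exceeds the true quality, so every mechanism below is certified. The complementary event adds at most $2Q$ to the regret. Also $\sum_\tau\eta_\tau^2=O(\log^2T)$.

**Theorem 1(b).** The rules ignore past reports, so the mechanism is horizon-truthful. Apply Lemma 4 with center $q$ and radius $\|\hat q-q\|_\infty$, and then Lemma 5. Round $\tau$ has regret $O(\|\hat q-q\|_\infty+\eta_\tau^2)$. Since $\mathbb E\|\hat q-q\|_\infty=O(\tau^{-1/2})$, the total is $O(\sqrt T)$. □

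**Theorems 2(a) and 3(a).** Steadiness and $\hat v$ depend only on earlier reports and the probes, so each round runs a rule.

Fix the seed and the others' reports, and let $i$ have a constant cost. Under truthful reporting it is always steady. In a round with a steady provider of lower index, $i$ receives nothing under any strategy. In every other round, truthful reporting gives it the menu $\min\{z_{i,t},B\}$, and no strategy obtains a higher price for any tier. So TUNED is fixed-type truthful.

Costs have densities, so almost surely nobody is steady from round 3 on. Apply Lemma 6 with $N=\tau-1$ and sum over rounds. Independent costs give $O(\log^2T)$. Correlated costs add $O\big(\sum_\tau(\log T/\tau)^{3/4}\big)=O(T^{1/4}\log^{3/4}T)$. □

**Proposition 1.** LCB-BC-VCG runs $M_{z,z}$. By Lemma 5, it suffices to show that this loses $O(\eta_\tau^2)$ against $M_{z,q}$.

If $n=1$, the two rules are identical. If $m=1$ or $B\ge Q$, then $M_{z,z}$ maximizes $w^z$ over the affordable contracts and no award. Hence
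$$w^q(M_{z,z})\ge w^z(M_{z,z})\ge w^z(M_{z,q})\ge w^q(M_{z,q})-\eta_\tau .$$
By Lemma 4, the outcomes differ with probability $O(\eta_\tau)$, which gives the claim.

If $F$ is known, tune with $\mathbb E$ in place of $\hat{\mathbb E}$ and omit the steadiness clause. No past report is used, and (4) gives regret $O(\eta_\tau^2+1/T)$ per round. □

### A.7 THEOREM 4

(a) Use the eight environments of Theorem 1(a), now with $k=\lceil\sqrt E/8\rceil+1$. Then $h\le\frac1{16}$, $Eh^2\le1$, and $h\ge1/(\sqrt E+16)$. In each environment, an offer of tier 1 is always accepted and an offer of tier 2 is accepted with probability exactly $\frac12$. So the law of the record does not depend on $\phi$, and we may average over $\phi$ in every round.

The averaged density has uniform marginals. An exploration round therefore has expected welfare at most $\frac52+h$. By the description in A.2, BC-VCG has welfare at least $3-\min\{\theta_1,\theta_2\}$. On the perturbed rectangle this minimum equals $\theta_1$, and the perturbation integrates to zero in $\theta_2$. So the minimum has mean $\frac13$, and each exploration round loses at least $\frac16-\frac1{16}\ge\frac1{10}$.

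In a later round, provider 1's threshold is a function of the coins and the record. By the chain rule, their two laws have divergence at most $Eh^2/9\le\frac19$. Lemma 2 and (2) give average regret at least $3h/704$ in that round. The total is at least
$$\frac E{10}+\frac{3(T-E)}{704(\sqrt E+16)}=\Omega(T^{2/3}).$$

(b) Offer each pair $N=\lceil\sqrt{T\log T}\rceil$ times at price $B$, in a fixed order. Following PB, let $z_{i,t}$ be the largest lower confidence bound computed from any prefix of that pair's observations. Set $\eta=\min\{Q,2Q\sqrt{\ell/(\pi N)}\}$, with $\pi$ the affordability bound. Then run TUNED with $z$ and $\eta$ frozen, using only post-exploration reports for both tuning and steadiness.

For large $T$, the Chernoff bound gives every pair at least $\pi N/2$ observations with probability $1-O(1/T)$. Hoeffding's inequality over all prefixes then gives $z\le q\le z+\eta$ with probability $1-O(1/T)$. Exploration costs at most $nmN(Q+B)$. By Lemma 6, the remaining rounds cost $O(T\eta^2+\log^2T)$. Both are $O(\sqrt{T\log T})$.

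For a provider with constant cost, truthful reporting accepts exactly the affordable exploration offers, which maximizes its exploration utility. It also maximizes $z_{i,t}$ on every affordable tier, since any other strategy reveals a prefix of the same stream. Unaffordable tiers never give positive utility. After exploration, the argument of Theorem 2(a) applies: whenever any strategy could be served, the truthful one faces the highest possible prices on its affordable tiers.

(c) Let the cost be uniform on $[0,1]$, and let $q\in\{0,1\}$. By Lemma 1, the threshold $p_\tau$ equals the threshold after reporting cost 2 in every earlier round. On that history no contract was awarded and nothing was observed. So $p_\tau$ depends only on the coins.

The regret of the round is $\frac12\mathbb E(p_\tau-q)^2$. Since $p^2+(1-p)^2\ge\frac12$, its average over the two qualities is at least $\frac18$. □
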